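# THE MINIMAX SPEED–ACCURACY TRADE-OFF FOR A CLASS OF GENERAL-SUM COMPETING NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study general-sum games among teams of networked agents, without assuming monotonicity. Each team is affected by at most $d$ rivals. Its cost is $\nu$-strongly convex in its own strategy, and concave and $G$-Lipschitz in theirs. Strategies lie in a ball of fixed radius $R\ge2\sqrt d\,G/\nu$. Speed is the number of cross-team exchanges, and accuracy is the error in the beliefs to which the teams best respond. We determine, to within one exchange, the best accuracy that any protocol can guarantee over all such games, with any number of teams. After $n$ exchanges it is

$$\frac{dG}{4\nu}\Big(1+\frac{4\pi^2+o(1)}{n^2}\Big).$$

The lower bound allows unlimited computation and messages. The upper bound is attained by opponent inference with an explicit time-varying, state-dependent factor. For smooth local costs, stochastic diffusion implements this rule up to an $\mathcal O(\mu)$ mean-square error. With a constant factor, the excess over $dG/(4\nu)$ is at least of order $(\log n)/n$.

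***Index Terms*—** Competing networks, diffusion learning, opponent inference, Nash equilibrium, lower bounds

## 1. INTRODUCTION

In a competing networks problem, agents cooperate inside teams while the teams pursue different objectives. Information usually moves easily between teammates and slowly between rivals. A team must therefore act on an estimate of its opponents' strategies, and must decide how far to trust its last observation when forming that estimate.

Competing diffusion (CD) relies on observation alone [3, 4]. ATC-ITC adds an inference step, which moves the estimate in the direction that increases the team's own cost [2]. Zhao, Cai, and Sayed [1] scale this step by a factor $\kappa$. Their upper bounds for strongly monotone zero-sum games suggest that inference trades accuracy for speed, and they propose decreasing $\kappa$ over time. For general-sum games they switch inference off. Wei and Wang [5] later showed that, in quadratic zero-sum games, the loss of accuracy is a topology-dependent bias that can vanish. These works leave open whether some trade-off binds every algorithm, and what the best inference schedule is.

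Inference is also related to robust play. Best responses to a penalized adversary define risk-averse and strategically robust equilibria, which become tractable under suitable conditions on the penalty [6, 7, 8]. Those results concern the equilibrium of a modified game. Lower bounds for graphical games have been obtained from locality [9, 10] and from PPAD-hardness [11, 12]. We use these ideas to find how quickly the original game can be approximately solved.

Consider the class described in the abstract, and let $\delta_\star=dG/(4\nu)$. Our contributions are as follows.

1. We determine the minimax speed–accuracy curve of this class to within one exchange, at every horizon. A decreasing inference schedule attains it in every dimension (Theorem 1 and Corollary 1).
2. We show that the schedule matters. In the same staged algorithm, the worst-case accuracy tends to $8\delta_\star$ without inference. The best constant factor gives $\delta_\star(1+\Theta(\log n/n))$ (Theorem 2).
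3. We show that $\delta_\star$ is also a computational threshold, for graphs of spectral radius arbitrarily close to $d$ (Theorem 3). For two teams, it bounds every method whose output is continuous in the costs (Theorem 4).

The main new tool is Lemma 2, which shows that a suitable inference rule maps nested balls to nested balls with the best possible radii.

## 2. PROBLEM FORMULATION

### 2.1. Network Formulation

There are $T$ teams. Team $t$ has agents $\mathcal N^{(t)}$, who communicate through a combination matrix $A^{(t)}=[a_{\ell k}]$.

**Assumption 1 (Connectivity).** *Each $A^{(t)}$ is primitive and left-stochastic.* □

Let $p_k>0$ be the entries of its Perron vector, normalized to sum to one.

Team $t$ is affected by a set $I_t$ of other teams. The directed *interaction graph* has adjacency matrix $\Gamma$, where $\Gamma_{tu}=1$ if $u\in I_t$. The two-team setting has $T=2$ and $|I_t|=1$.

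### 2.2. General-Sum Game Setting

Team $t$ chooses $x_t$ in a nonempty compact convex set $X_t\subset\mathbb R^{M_t}$. Write $y_t=\mathrm{col}\{x_u\}_{u\in I_t}$ and $Y_t=\prod_{u\in I_t}X_u$. All norms are Euclidean unless stated otherwise. The team minimizes

$$J^{(t)}(x_t,y_t)=\sum_{k\in\mathcal N^{(t)}}p_kJ_k(x_t,y_t).\tag{1}$$

**Assumption 2 (Costs).** *Each $J^{(t)}$ is continuous on $X_t\times Y_t$, $\nu$-strongly convex in $x_t$, and concave and $G$-Lipschitz in $y_t$.* □

No relation between the costs of different teams is assumed. The assumption covers smooth strongly convex–strongly concave zero-sum games, Cournot games with linear demand and convex production costs, and quadratically regularized polymatrix games. The game may be non-monotone and may have many equilibria.

Fix an integer $d\ge1$ and a radius $R\ge2\sqrt d\,G/\nu$. Let $\mathcal G$ be the class of games that satisfy Assumption 2, have $|I_t|\le d$, and have each $X_t$ inside the ball of radius $R$ about the origin. The number of teams and the dimensions are arbitrary. We have

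$$\delta_\star\triangleq\frac{dG}{4\nu},\qquad \sqrt d\,R\ge8\delta_\star.\tag{2}$$

Let $\mathrm{BR}_t(y)$ denote the minimizer of $J^{(t)}(\cdot,y)$ over $X_t$.

**Definition 1 (Accuracy).** *A profile is a $\delta$-equilibrium if every team has a belief $\hat y_t\in Y_t$ such that*

$$x_t=\mathrm{BR}_t(\hat y_t),\qquad\|\hat y_t-y_t\|\le\delta.\tag{3}$$

*The least such $\delta$ is the accuracy of the profile.*

Thus $\delta$ is a cross-team estimation error, and $\delta=0$ gives a Nash equilibrium. A profile is *$\varepsilon$-Nash* if no team can lower its cost by more than $\varepsilon$. By the Lipschitz condition, every $\delta$-equilibrium is $2G\delta$-Nash.

**Definition 2 (Speed).** *In a protocol, team $t$ initially knows $J^{(t)}$, $X_t$, $Y_t$, and the parameters of $\mathcal G$. In one exchange, every team may send arbitrary messages to its neighbors in the interaction graph, in both directions. Let $\delta_n^{\rm opt}$ be the infimum of those $\delta$ for which some protocol with $n$ exchanges outputs a $\delta$-equilibrium, with probability above $1/2$, on every game in $\mathcal G$.*

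This is the LOCAL model [9] applied to teams. Work within a team is not counted.

## 3. A CONTROLLED INFERENCE FRAMEWORK

We describe one team and omit its index.

**Within-team diffusion learning:** Between exchanges, the team holds an observation $c$ of its rivals, which is relayed to all its agents. Starting from a common feasible point, the agents run a projected variant of the recursion in [1]:

$$
\begin{aligned}
\phi_{k,i}&=\Pi_X\big[x_{k,i-1}-\mu\widehat{\nabla_xJ_k}\big],\\
\psi_{k,i}&=\Pi_Y\big[(1-\eta)y_{k,i-1}+\eta c+\kappa\mu\widehat{\nabla_yJ_k}\big],\\
(x_{k,i},y_{k,i})&=\sum_\ell a_{\ell k}(\phi_{\ell,i},\psi_{\ell,i}).
\end{aligned}\tag{4}
$$

The stochastic gradients are evaluated at $(x_{k,i-1},y_{k,i-1})$. The *effective inference factor* $\gamma=\kappa\mu/\eta$ compares the strength of inference with the weight placed on the observation. We fix $\kappa>0$ and control $\gamma$ through $\eta$.

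Besides a constant $\gamma$, we consider the rule

$$\gamma=\frac{r+\|y_{k,i-1}-c\|}{G},\qquad r>0.\tag{5}$$

In both cases $\eta(y-c)=\kappa\mu\nabla P(y-c)$, where, respectively,

$$P(e)=\frac{\|e\|^2}{2\gamma}\qquad\text{or}\qquad P(e)=P_r(e)\triangleq G\Big(\|e\|-r\log\Big(1+\frac{\|e\|}r\Big)\Big).$$

The function $P_r$ is Fair's penalty from robust regression [13]. Its Hessian has eigenvalues $Gr/(r+\|e\|)^2$ and $G/(r+\|e\|)$. Both penalties therefore have Lipschitz gradients and are strongly convex on bounded sets.

Recursion (4) seeks the unique saddle point of

$$\min_{x\in X}\max_{y\in Y}\ J(x,y)-P(y-c).\tag{6}$$

Denote its $x$-component by $S_\gamma(c)$ for the constant rule and by $H_r(c)$ for rule (5). For $c\in Y$, set $S_0(c)=H_0(c)=\mathrm{BR}(c)$. This case uses no inference and is implemented by holding $y_{k,i}=c$.

**Cross-team learning:** For $\delta\ge0$, define

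$$b_0=\sqrt d\,R,\qquad b_{j+1}=2\sqrt{\delta_\star\,(b_j-\delta)_+}.\tag{7}$$

The term $b_n(\delta)$ is continuous and nonincreasing in $\delta$, and is positive at zero. Hence there is a unique $\delta_n>0$ with

$$b_n(\delta_n)=\delta_n.\tag{8}$$

Moreover, $b_j(\delta_n)>\delta_n$ for $j<n$, since otherwise all later terms would vanish.

---

**Algorithm 1** Scheduled inference with $n\ge1$ exchanges

1. Set $\delta=\delta_{n-1}$ and compute (7). Set $b_{-1}=2b_0$ and $x_t^{-1}=0$ for every team.
2. **For** $j=0,\dots,n$, each team $t$:
   - observes $y_t^{j-1}$, which needs no exchange when $j=0$;
   - sets $r_j=b_{j-1}-\delta$;
   - plays $x_t^j=H_{r_j}(y_t^{j-1})$.
3. Output $(x_t^n)_t$.

---

The schedule ends at $r_n=0$. Inference is thus reduced and finally switched off, as proposed in [1] for zero-sum games.

## 4. CONVERGENCE ANALYSIS

### 4.1. Assumptions

The theorems concern the exact responses $H_r$ and $S_\gamma$. Assumption 1 and the next two assumptions are needed only for the stochastic implementation in Corollary 2.

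**Assumption 3 (Lipschitz gradients).** *Each local cost $J_k$ has a Lipschitz gradient on $X_t\times Y_t$.* □

**Assumption 4 (Gradient noise).** *Conditioned on the past, the stochastic gradients are unbiased and have variance at most $\sigma^2$.* □

### 4.2. Main Results

We begin with the standard monotonicity inequality for saddle functions.

**Lemma 1.** *Under Assumption 2, let $(x,\hat y)$ solve (6), and put $g=\nabla P(\hat y-c)$. Then $x=\mathrm{BR}(\hat y)$ and*

$$J(x,y)\le J(x,\hat y)+g^\top(y-\hat y)\qquad\text{for all }y\in Y.\tag{9}$$

*If $(x',\hat y',g')$ arises from another observation and penalty, then*

$$\nu\|x-x'\|^2\le-(g-g')^\top(\hat y-\hat y').\tag{10}$$

*Proof.* The first two claims are the optimality conditions of (6) in $x$ and in $y$. Strong convexity at the two best responses gives

$$\nu\|x-x'\|^2\le[J(x,\hat y')-J(x,\hat y)]+[J(x',\hat y)-J(x',\hat y')].\tag{11}$$

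Apply (9) to each bracket. □

The next lemma is the reason for choosing rule (5).

**Lemma 2 (Nested balls).** *Under Assumption 2, let $r\ge r'\ge0$, with $c'\in Y$ if $r'=0$. If $\|c-c'\|\le r-r'$, then*

$$\|H_r(c)-H_{r'}(c')\|\le\sqrt{G/\nu}\,\big(\sqrt r-\sqrt{r'}\big).\tag{12}$$

In other words, consider the map that sends the ball with center $c$ and radius $r$ to the ball with center $H_r(c)$ and radius $\sqrt{Gr/\nu}$. This map preserves inclusion.

*Proof.* Suppose first that $r'>0$. For the saddle point at $(c,r)$, define

$$m=r+\|\hat y-c\|,\qquad q=(\hat y-c)/m,\qquad\theta=\|q\|<1.$$

Then $g=Gq$, $\hat y=c+mq$, and $r=m(1-\theta)$. Define the primed quantities likewise, and let $u=\|q-q'\|$. By (10) and Cauchy–Schwarz,

$$
\begin{aligned}
\frac\nu G\|x-x'\|^2&\le u(r-r')-(q-q')^\top(mq-m'q')\\
&=u(r-r')-\frac{m+m'}2u^2-\frac{m-m'}2(\theta^2-\theta'^2).
\end{aligned}
$$

Substitute $u=\theta'-\theta+v$, and set $\alpha=m(1-\theta')$ and $\beta=m'(1-\theta)$. The last expression becomes

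$$r+r'-\alpha(1-v)-\beta(1+v)-\frac{m+m'}2v^2.$$

We have $m\ge\alpha>0$, $m'\ge\beta>0$, and $\alpha\beta=rr'$. Both numbers $1\pm v+v^2/2$ are positive, and their product is $1+v^4/4$. The arithmetic–geometric mean inequality therefore gives

$$
\begin{aligned}
\frac\nu G\|x-x'\|^2&\le r+r'-\alpha\Big(1-v+\frac{v^2}2\Big)-\beta\Big(1+v+\frac{v^2}2\Big)\\
&\le r+r'-2\sqrt{rr'}.
\end{aligned}
$$

This is (12).

For $r'=0$, put $P_0(e)=G\|e\|$. The function $x\mapsto\max_{y\in Y}\{J(x,y)-P_r(y-c)\}$ is $\nu$-strongly convex, and it depends continuously on $r\ge0$ in the uniform norm. Its minimizer is therefore continuous in $r$. For $r=0$ and $c\in Y$, the function equals $J(x,c)$ by the Lipschitz condition. Now apply the case already proved to the radii $r+\tau$ and $\tau$, and let $\tau\downarrow0$. □

For $r>0$, compare each of $(c,r)$ and $(c',r)$ with the ball of center $(c+c')/2$ and radius $r+\|c-c'\|/2$. Lemma 2 yields

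$$\|H_r(c)-H_r(c')\|\le\sqrt{\frac{G}{4\nu r}}\,\|c-c'\|.\tag{13}$$

**Theorem 1 (Minimax trade-off).** *For the class $\mathcal G$ and every $n\ge1$,*

$$\delta_n\le\delta_n^{\rm opt}\le\delta_{n-1}.\tag{14}$$

*Algorithm 1 outputs a $\delta_{n-1}$-equilibrium of every game in $\mathcal G$. The lower bound already holds for games with $d(n+2)$ teams, scalar strategies, and quadratic costs.*

*Proof.* **Upper bound.** Let $\delta=\delta_{n-1}$, so that $b_{n-1}=\delta$ and $b_n=0$. Put $D_j=\max_t\|y_t^j-y_t^{j-1}\|$. We claim that

$$D_j\le b_{j-1}-b_j,\qquad j=0,\dots,n.\tag{15}$$

For $j=0$, we have $D_0\le\sqrt d\,R=b_{-1}-b_0$.

Suppose (15) holds for some $j<n$. Then $D_j\le r_j-r_{j+1}$, so Lemma 2 applies to the responses of every team at stages $j$ and $j+1$. Each $y_t$ has at most $d$ blocks, which gives

$$D_{j+1}\le2\sqrt{\delta_\star r_j}-2\sqrt{\delta_\star r_{j+1}}.$$

By (7), the second term is $b_{j+1}$, and the first is $b_j$ when $j\ge1$. When $j=0$, the first term is at most $\sqrt{8\delta_\star b_0}\le b_0$ by (2). This proves (15).

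Since $r_n=0$, we have $x_t^n=\mathrm{BR}_t(y_t^{n-1})$. Also, $\|y_t^{n-1}-y_t^n\|\le D_n\le\delta$. The output is thus a $\delta$-equilibrium.

**Lower bound.** A *layer of amplitude $b$* consists of $d$ teams, each affected by all $d$ teams of a preceding layer. Each has strategy set $[-b/\sqrt d,\,b/\sqrt d]$ and cost

$$\frac\nu2x^2-\frac{\sqrt d\,G}{b}\,x\,h(y),\qquad h(y)=\frac{\mathbf 1^\top y}{\sqrt d}.\tag{16}$$

The function $h$ is $1$-Lipschitz, so Assumption 2 holds. The best response satisfies

$$\sqrt d\,\mathrm{BR}(y)=\Pi_{[-b,b]}\big(4\delta_\star h(y)/b\big).\tag{17}$$

Fix $\delta<\delta_n$ and compute (7). Then $b_j>\delta$ for $j\le n$, so $b_{n+1}>0$. By (2) and induction, $b_j\le b_0$ for all $j$.

Build layers $0,\dots,n+1$. Layer $0$ consists of $d$ teams with strategy set $[-R,R]$ and cost $\nu(x-\zeta R)^2/2$, where $\zeta\in\{-1,1\}$. Layer $j\ge1$ has amplitude $b_j$. Both resulting games belong to $\mathcal G$.

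In every $\delta$-equilibrium, all teams in layer $j$ play $\zeta b_j/\sqrt d$. This is clear for $j=0$. If it holds for layer $j\le n$, every admissible belief in the next layer satisfies

$$\zeta h(\hat y)\ge b_j-\delta=\frac{b_{j+1}^2}{4\delta_\star},$$

and (17) proves it for layer $j+1$.

A correct output of layer $n+1$ therefore has sign $\zeta$. This layer is at distance $n+1$ from the only teams whose data depend on $\zeta$. After $n$ exchanges, its output has the same distribution in both games. The protocol succeeds with probability at most $1/2$ in one of them. □

**Corollary 1.** *For fixed $d,\nu,G,R$ satisfying (2), we have $\delta_n^{\rm opt}>\delta_\star$ for every $n\ge1$, and*

$$\delta_n^{\rm opt}=\delta_\star\Big(1+\frac{4\pi^2+o(1)}{n^2}\Big).\tag{18}$$

*Proof.* If $\delta\le\delta_\star$, induction gives $b_j\ge2\delta_\star$ for all $j$. Hence $\delta_n>\delta_\star$.

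The rest is the classical passage-time calculation near a tangent bifurcation. At $\delta=\delta_n$, put

$$a=\delta_n/\delta_\star-1,\qquad u_j=b_j/(2\delta_\star),\qquad v_j=u_j-1.$$

Equations (7) and (8) become

$$u_j^2-u_{j+1}^2=v_j^2+a\quad(j<n),\qquad u_n=(1+a)/2.$$

Summing shows that $na\le u_0^2$, so $a\to0$. It also shows that at most $u_0^2/\tau^2$ indices $j<n$ have $|v_j|>\tau$.

Fix a small $\tau>0$, and take $n$ large enough that $a\le\tau^2$. If $|v_j|\le\tau$, then

$$v_j-v_{j+1}=\frac{v_j^2+a}{u_j+u_{j+1}}=\frac{v_j^2+a}{2}\,(1+\mathcal O(\tau)).$$

Throughout $[v_{j+1},v_j]$ we then have $v^2+a=(v_j^2+a)(1+\mathcal O(\tau))$. Hence

$$\int_{v_{j+1}}^{v_j}\frac{2\,dv}{v^2+a}=1+\mathcal O(\tau).$$

These intervals have disjoint interiors. They cover $[-\tau/2,\tau/2]$, because $v_j$ decreases from at least $3$ to $(a-1)/2$ under an increasing map that sends $\tau$ to $\tau-\mathcal O(\tau^2)$. The integrals therefore sum to $(2\pi+o(1))/\sqrt a$.

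Letting $n\to\infty$ and then $\tau\to0$ gives $n\sqrt a\to2\pi$. Now apply (14). □

The agents can realize this performance from noisy local gradients.

**Corollary 2.** *Fix $n$ and a game in $\mathcal G$ that satisfies Assumptions 1, 3, and 4. Implement each stage of Algorithm 1 by $\lceil\mu^{-1}\log^2(1/\mu)\rceil$ iterations of (4), with one designated agent supplying each team's strategy. As $\mu\to0$, every agent's final strategy is within $\mathcal O(\mu)$ in mean square of its team's component of a common $\delta_{n-1}$-equilibrium. The constant may depend on the game, the networks, $\kappa$, $\sigma$, and $n$.*

*Proof.* We use the usual centroid argument [14]. Condition on the observation $c$ at a stage with $r>0$. Let $w=(x,y)$, let $w^\circ$ solve (6), and put

$$F_k(w)=\mathrm{col}\{\nabla_xJ_k,\ \nabla P_r(y-c)-\nabla_yJ_k\}.$$

These maps are bounded and Lipschitz on $X\times Y$, and $F=\sum_kp_kF_k$ is strongly monotone there. Together with the optimality of $w^\circ$, this gives $F(w)^\top(w-w^\circ)\ge\lambda\|w-w^\circ\|^2$ for some $\lambda>0$. All constants are uniform over bounded $c$.

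Each projected step moves an agent by $\mathcal O(\mu)$ in $L^2$. Primitivity then keeps all agents within $\mathcal O(\mu)$ of the centroid $\bar w_i=\sum_kp_kw_{k,i}$ in $L^2$. Define

$$V_i=\sum_kp_k\mathbb E\big[\|x_{k,i}-x^\circ\|^2+\kappa^{-1}\|y_{k,i}-y^\circ\|^2\big].$$

Nonexpansiveness of the projections, Jensen's inequality, and $Ap=p$ give

$$V_{i+1}\le V_i-2\mu\sum_kp_k\mathbb E\big[F_k(w_{k,i})^\top(w_{k,i}-w^\circ)\big]+\mathcal O(\mu^2).$$

The bracket is a Lipschitz function of $w_{k,i}$. Replacing $w_{k,i}$ by $\bar w_i$ therefore changes the right side by $\mathcal O(\mu^2)$. Hence $V_{i+1}\le(1-\lambda'\mu)V_i+\mathcal O(\mu^2)$ for some $\lambda'>0$, and the stage ends with error $\mathcal O(\mu)$.

For $r=0$, apply the same argument to $x$ alone. Finally, every response is Lipschitz in $c$: by (13) when $r>0$, and by Assumption 3 and strong convexity when $r=0$. Induction over the $n+1$ stages completes the proof. □

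We next compare the schedule with a constant factor. Consider the staged iteration

$$x_t^{-1}=0,\qquad x_t^j=S_\gamma(y_t^{j-1}),\tag{19}$$

and let $E_n(\gamma)$ be the worst-case accuracy of its $n$th profile over $\mathcal G$. The contraction in part (b) below is a Euclidean counterpart of the monotonicity conditions in [7, 8].

**Theorem 2 (Constant factors).**

*(a) Without inference, $E_n(0)\ge8\delta_\star$ for all $n\ge1$, and $E_n(0)\to8\delta_\star$. Here the initial observation $0$ is projected onto $Y_t$.*

*(b) Under Assumption 2, suppose that $\Gamma w\le\rho w$ for a positive vector $w$, and that $4\gamma\nu>\rho$. Then (19) contracts with ratio $\sqrt{\rho/(4\gamma\nu)}$ in the norm $\max_t\|x_t\|/\sqrt{w_t}$. Its limit is a $\gamma G$-equilibrium and is $(\gamma G^2/4)$-Nash.*

*(c) For every $\gamma>0$ and $n\ge1$,*

$$E_n(\gamma)\ge\delta_\star\min\Big\{2,\ 1+\frac{2(1+\log n)}n\Big\}.\tag{20}$$

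*Moreover, $\inf_\gamma E_n(\gamma)=\delta_\star(1+\Theta(\log n/n))$.*

*Proof.* (a) Inequality (11) and the Lipschitz condition give $D_{j+1}^2\le8\delta_\star D_j$ for $j\ge1$, with $D_j$ defined as before. Also, $D_1\le2b_0$, and the $n$th profile has accuracy at most $D_n$. Hence $\limsup_nE_n(0)\le8\delta_\star$.

For the lower bound, let two layers of amplitude $4\delta_\star$ affect each other, and reverse the sign of $h$ in the second. Translate the strategy intervals so that their lower endpoints are at zero. By (2), they remain inside $[-R,R]$.

By (17), the first layer copies the second, and the second plays the endpoint opposite to the first. Play cycles through the four pairs of endpoints. At each pair, one layer can justify its strategy only by believing that all its rivals are at the wrong endpoint. That belief has error $8\delta_\star$.

(b) Here $\hat y=c+\gamma g$. By (10),

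$$\nu\|x-x'\|^2\le\|g-g'\|\,\|c-c'\|-\gamma\|g-g'\|^2\le\frac{\|c-c'\|^2}{4\gamma}.$$

Together with $\Gamma w\le\rho w$, this proves the contraction.

For $c\in Y$, inequality (9) gives $J(x,c)\le J(x,\hat y)-\gamma\|g\|^2$. The Lipschitz condition then implies $\|g\|\le G$, so $\|\hat y-c\|\le\gamma G$. For any $x'\in X$,

$$J(x,c)\le J(x',\hat y)-\gamma\|g\|^2\le J(x',c)+\gamma\|g\|(G-\|g\|)\le J(x',c)+\frac{\gamma G^2}4.$$

At the limit, $c=y_t$ for every team, which proves both claims.

(c) Write $\gamma G=\lambda\delta_\star$. Take the source layer of Theorem 1 with $\zeta=1$, followed by $n+1$ layers of amplitude $2\delta_\star$.

Put $z=\sqrt d\,x$. Suppose a layer observes equal strategies with $h\ge0$. The saddle point of (6) is given by

$$z=\min\Big\{2\delta_\star,\ \frac{2h}{1+\lambda}\Big\},\qquad h(\hat y)=h-\frac{\lambda z}2.$$

This belief is feasible because $0\le h(\hat y)\le h$. Layer $n$ therefore plays zero before stage $n$, and at stage $n$ it plays

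$$z\ge2\delta_\star\min\{1,\,2/(1+\lambda)\}^n.$$

Choose $z_0\in(0,2\delta_\star)$ with $\lambda z_0/2\le2\delta_\star$. In the last layer only, replace $h$ by $h+(1+\lambda)z_0/2$ in (16). At stage $n$, this layer responds to a zero observation and plays $z_0$. Since $z_0$ is interior, every belief that justifies it has $h(\hat y)=-\lambda z_0/2$. Taking the supremum over $z_0$ gives

$$E_n(\gamma)/\delta_\star\ge\min\{\lambda,2\}+2\min\{1,\,2/(1+\lambda)\}^n.$$

This is at least $2$ unless $1<\lambda<2$. For $\lambda=1+s$ in that range, it is at least

$$1+s+2e^{-sn/2}\ge1+2(1+\log n)/n.$$

This proves (20).

Conversely, for $\lambda>1$, the proof of (b) with $w=\mathbf 1$ and $\rho=d$ gives $E_n(\gamma)\le\lambda\delta_\star+b_0\lambda^{-n/2}$. Take $\lambda=1+4(\log n)/n$. □

In a two-team zero-sum game, the Nash equilibrium is a fixed point of (19), so the limit in (b) is exact. The floor $\delta_\star$ therefore does not apply to that subclass.

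The games in Theorem 1 grow with $n$. One might hope to pass below $\delta_\star$ by gathering the whole game in one place. The next result gives a computational obstruction when the degree bound is replaced by a spectral bound.

**Theorem 3 (Computational barrier).** *Normalize $\nu=G=1$, and fix an integer $d\ge1$ and a number $\rho>d$. Consider scalar quadratic games that satisfy Assumption 2, have $|I_t|\le16d$, and satisfy $\Gamma w\le\rho w$ for some $w\in[1,16]^T$. The following tasks are PPAD-hard:*

*(a) for fixed $\delta<d/4$, finding a feasible profile within a sufficiently small constant $\alpha>0$ of a $\delta$-equilibrium in every coordinate;*

*(b) for fixed $\varepsilon<9d/200$, finding an $\varepsilon$-Nash profile.*

*Proof.* We reduce from PURE-CIRCUIT, which is PPAD-complete [11, Theorem 2.1]. An instance has nodes to be labeled from $\{0,1,\bot\}$. Each node is the output of exactly one gate, and each gate involves three distinct nodes.

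- A NOR gate must output $1$ if both inputs are $0$, and must output $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. An input in $\{0,1\}$ must be copied to both outputs.

*Basic team.* Choose a rational $0<\omega\le\sqrt d$ with $\delta<\omega^2/4$ in case (a), or $\varepsilon<9\omega^2/200$ in case (b). Every team has strategy set $[-s,s]$ and cost $x^2/2-x\,h(y)/s$, where $h$ is affine and $1$-Lipschitz. We choose $s$ and $a\in(s/2,s)$ so that every solution satisfies

$$h(y)\ge\omega a\ \Rightarrow\ x\ge a,\qquad h(y)\le-\omega a\ \Rightarrow\ x\le-a.\tag{21}$$

By symmetry, it suffices to check the first implication.

In case (a), take $s=\omega/2$ and a rational $a$ with $\omega^2/4+\delta<\omega a<\omega^2/2$. For small $\alpha$, the belief in the nearby $\delta$-equilibrium satisfies

$$h(\hat y)\ge\omega a-4\sqrt d\,\alpha-\delta\ge s^2.$$

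Its best response is $s$, so $x\ge s-\alpha\ge a$.

In case (b), take $s=3\omega/8$ and $a=3s/5$. If $x\le a$, deviating to $s$ saves

$$(s-x)\Big(\frac hs-\frac{s+x}2\Big)\ge\frac{2s}5\Big(\frac{3\omega}5-\frac{4s}5\Big)=\frac{9\omega^2}{200}>\varepsilon.$$

*Circuit.* Represent each node $u$ by $\ell\ge2$ layers. The last layer has $8d$ teams, and the others have $d$ teams. In layers $2,\dots,\ell$, let $h$ be $\omega$ times the mean strategy of the preceding layer. Let $m_u\in[-s,s]$ be the mean strategy of the last layer. Label $u$ by $1$ if $m_u\ge a$, by $0$ if $m_u\le-a$, and by $\bot$ otherwise.

In the first layer of the output of a NOR gate with inputs $u,v$, use

$$h=-2\omega(m_u+m_v+3a/2).$$

In the first layers of the two outputs of a PURIFY gate with input $u$, use

$$h_\pm=2\omega(m_u\pm a/2).$$

All these functions are $1$-Lipschitz.

If both NOR inputs are $0$, then $h\ge\omega a$. If either is $1$, then $m_u+m_v\ge a-s\ge-a$, so $h\le-\omega a$.

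For PURIFY, $m_u\ge a$ gives $h_\pm\ge\omega a$, and $m_u\le-a$ gives $h_\pm\le-\omega a$. In every case, the sign of $m_u$ ensures that $h_+\ge\omega a$ or $h_-\le-\omega a$.

By (21), these values propagate to the last layers, so all gates are satisfied.

*Spectral bound.* Let $\beta=16^{1/\ell}$, and give the teams in layer $j$ the weight $\beta^{\ell-j}$. For $j\ge2$, the weights of a team's rivals sum to $d\beta$ times its own weight. For $j=1$, they sum to at most $16d=d\beta\cdot\beta^{\ell-1}$. Choose the constant $\ell$ so that $d\beta\le\rho$. □

On these games, Theorem 2(b) performs task (a) for any $\delta>\rho/4$, and task (b) for any $\varepsilon>\rho/16$. The number of stages is independent of $T$, and each stage solves $T$ problems of bounded size. Since $\rho$ can be arbitrarily close to $d$, the constant $1/4$ for belief accuracy is sharp. For the usual cost gap, the two constants differ by a factor of $25/18$.

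Finally, we return to two teams. With unlimited messages they could share their costs in one exchange, so any lower bound must restrict the method. Continuity is a sufficient restriction.

**Theorem 4 (Two teams).** *Let $T=2$, $d=1$, and $\delta<G/(4\nu)$. There is a one-parameter family of quadratic games in $\mathcal G$ on which no continuous map selects a $\delta$-equilibrium.*

*Proof.* Let $s=G/(2\nu)$. Give both teams the strategy set $[-s,s]$ and the cost

$$\frac\nu2x_t^2-2\nu x_t(y_t+\theta),\qquad\theta\in[-2s,2s].$$

The best response to $\hat y$ is $\Pi_{[-s,s]}(2(\hat y+\theta))$.

Suppose $\theta\ge0$. If both strategies of a $\delta$-equilibrium are at least $s/2+\delta$, then both equal $s$. Since $s/2+\delta<s$, the set of $\theta\in[0,2s]$ on which a continuous selection equals $(s,s)$ is both open and closed. It contains $2s$, where $s$ is the best response to every belief. It therefore contains $0$.

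The symmetric argument makes the selection equal to $(-s,-s)$ at $\theta=0$, a contradiction. □

This applies to any deterministic method that performs a fixed number of continuous gradient, projection, and combination steps. The output of Algorithm 1 is continuous in the costs, since it is obtained from finitely many unique saddle points. Its accuracy tends to $G/(4\nu)$, so this is the exact limit for continuous methods with two teams.

## 5. NUMERICAL EXAMPLE

Let $R=2\sqrt d\,G/\nu$, and take the target $\delta=1.1\,\delta_\star$. With $u_j=b_j/(2\delta_\star)$, recursion (7) reads $u_0=4$ and $u_{j+1}=\sqrt{2u_j-1.1}$. It gives $u_{16}\approx0.649$ and $u_{17}\approx0.445$, while the target corresponds to $u=0.55$. Hence $\delta_{17}<\delta<\delta_{16}$. Theorems 1 and 2 yield the following worst-case counts over $\mathcal G$.

| Method | Exchanges to guarantee accuracy $1.1\,\delta_\star$ |
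|---|---|
| Any protocol | at least 17 |
| Algorithm 1 | 18 suffice |
| Iteration (19), any constant factor | at least 115 |
| Iteration (19), no inference | no number suffices |

## 6. CONCLUSION

For bounded general-sum games whose costs are strongly convex in a team's own strategy and concave and Lipschitz in those of its rivals, every protocol faces a trade-off between cross-team exchanges and belief accuracy. We determined its worst case over $\mathcal G$ to within one exchange, and showed that a decreasing inference schedule attains it. Three questions remain open: the last exchange in (14), the exact threshold for the cost gap, and the computational threshold when the in-degree itself is bounded by $d$.
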